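# Expedient and Monotone Learning over Any Finite Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper characterises learning rules which may use any number $T$ of observations, in any way, and which have to improve performance only at the end. There are finitely many strategies, and payoffs are bounded and i.i.d. Suppose that initial and expected final choice probabilities are bounded away from zero. Then the expected gain is always at least a positive constant times the squared range of expected payoffs if and only if the final choice probabilities are, in every environment, exactly those of a finite, history-dependent sequence of absolutely expedient modified Cross rules. The length of the sequence is polynomial in $T$ and in the reciprocals of the two bounds. A parallel result holds for a strengthening of monotonicity. Every rule which starts with full support and never lowers expected payoffs is a uniform limit of such sequences. For $T=1$ we also find all undominated absolutely expedient rules, and show that they are monotone.

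## 1 Introduction

People often collect a good deal of experience before they draw conclusions from it. A firm may try several suppliers for a year before it signs a contract, and a consumer may compare a new product with all those she remembers. Such decision makers accept that their performance will sometimes deteriorate along the way. What they want is to choose better at the end than they did at the beginning.

Börgers, Morales and Sarin (2001, 2004), henceforth BMS, ask which learning rules achieve an improvement in every environment after a *single* observation. They call a rule absolutely expedient if it raises expected payoffs, and monotone if it raises the expected probability of the best strategies. They show that both kinds of rule are modified versions of Cross' (1973) rule: they are affine in payoffs, and their expected movement is a generalised replicator dynamics. BMS characterise the monotone rules, and Oyarzun (2014) completes the characterisation of the absolutely expedient ones.

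These results apply to a rule with memory if it improves in every period and after every history. We call such a rule *stepwise* absolutely expedient. The results do not describe rules which improve only over $T$ periods taken together. Those rules need not be affine in payoffs, and their intermediate steps can be arbitrary.

Our main result, Proposition 2, extends the characterisation to every $T$. Consider a rule whose initial and expected final choice probabilities are at least $\eta>0$. We show that the following statements are equivalent.

- For some $c\in(0,1]$, the expected gain over $T$ periods is in every environment at least $c$ times the squared range of expected payoffs.
- Some stepwise absolutely expedient rule has, in every environment, *exactly* the same distribution of the final choice.

The stepwise rule needs at most $(T/c\eta)^a$ periods, where $a$ is an absolute constant. For $T=1$ the first statement is simply absolute expediency. A parallel equivalence links rules which uniformly shift probability towards better strategies to sequences of strictly cross-negative rules, which are monotone rules in the sense of BMS. If the rule merely starts with full support and never lowers expected payoffs, the representation holds up to an arbitrarily small error which is uniform over environments.

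Thus modified Cross rules generate all expedient learning with a finite horizon, in the sense just described. This is an *as if* result about final choices. It does not say that the two rules behave alike along the way, or that they are equally fast. We show by example that the number of periods may have to grow like $1/c$, and that an exact representation can fail to exist when there is no such $c$. We also show that monotonicity no longer implies absolute expediency when $T=2$.

Finally, we sharpen the one-period theory. BMS (2004) show that with two strategies one absolutely expedient rule dominates all others. We determine the undominated rules for any number of strategies. It turns out that every absolutely expedient rule which is not monotone is dominated by one which is.

Sections 2 and 3 contain the model and the definitions, and Section 4 gives two examples. Section 5 treats unbiasedness. Section 6 proves the main result, and Section 7 describes its limits. Section 8 deals with undominated rules. Related work is discussed in Section 9, and Section 10 concludes.

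## 2 A Finite Horizon Model of Learning

The set of strategies is $S=\{1,\dots,n\}$, where $n\ge2$.

**Definition 1** *An* environment *is a collection $E=(\mu_i)_{i\in S}$ of probability measures on $[0,1]$.*

The environments form a convex set $\mathcal E$. For $v\in[0,1]^n$, let $E_v$ be the environment in which each strategy $i$ pays $v_i$ for sure. A *history* of length $t$ is a sequence $h_t$ of $t$ pairs $(j,x)\in S\times[0,1]$, each recording a strategy played and the payoff received.

**Definition 2** *A* learning rule with horizon $T\ge1$ *is a Borel function $b$ which assigns a mixed strategy $b(h)\in\Delta(S)$ to every history of length at most $T$.*

After history $h$ the decision maker draws a strategy $j$ from $b(h)$ and receives an independent draw from $\mu_j$. He observes nothing else. We do not assume that $b$ is continuous. His initial behaviour is $\sigma=b(\emptyset)$.

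**Assumption 1.** *$\sigma_i>0$ for all $i$.*

Let $F(E)=\mathbb E\,b(h_T)$. This is the distribution of the strategy chosen after $T$ observations. Two rules, possibly with different horizons, are *equivalent* if they have the same $\sigma$ and the same function $F$. For $\eta>0$, a rule is *$\eta$-interior* if $\sigma_i\ge\eta$ and $F_i(E)\ge\eta$ for all $i$ and $E$. This implies $n\le1/\eta$.

A rule with horizon one is called *local*, and we write it as $L(j,x)$. At each history $h$ of length less than $T$, a rule $b$ induces the local rule $(j,x)\mapsto b(h,(j,x))$, whose initial behaviour is $b(h)$.

## 3 Absolute Expediency and Monotonicity

Fix an environment. Let $\pi$ be the vector of expected payoffs, $S^*$ the set of best strategies, and $r=\max_i\pi_i-\min_i\pi_i$. The environment is a *tie* if $r=0$. The expected movement and the expected gain of a rule are
$$f=F-\sigma,\qquad g=\pi\cdot f .$$
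For any vector $u$ we write $u(U)=\sum_{i\in U}u_i$. An *upper set* is a non-empty proper subset $U$ of $S$ such that $\pi_i\ge\pi_j$ for all $i\in U$ and $j\notin U$.

**Definition 3** *A rule is* absolutely expedient *if $g>0$ whenever $r>0$. It is* monotone *if $f(S^*)>0$ whenever $r>0$.*

For local rules these are the definitions of BMS.

**Definition 4** *Let $c\in(0,1]$. A rule is* uniformly expedient *with constant $c$ if $g\ge cr^2$ in all environments. It is* uniformly rank-monotone *with constant $c$ if $f(U)\ge cr$ in all environments and for all upper sets $U$.*

The second property implies the first, because $g$ is the integral of $f(\{i:\pi_i>t\})$ over $\min_i\pi_i<t<\max_i\pi_i$.

**Definition 5** *A rule has a property* stepwise *if $b(h)$ has full support at every history and all induced local rules have the property.*

We shall use the following notation. The unit vectors are $e_i$, and $\mathbf 1$ is the vector of ones. Vectors and matrices carry the Euclidean norm of their entries, written $|\cdot|$. We put
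$$J=I-\tfrac1n\mathbf 1\mathbf 1^\top,\qquad z=J\pi .$$
Then $|z_i|\le r$ and $r^2/2\le|z|^2\le nr^2/4$. Let $\mathcal U$ be the space of $n\times n$ matrices whose rows and columns sum to zero. For $X\in\mathcal U$ we have $X\pi=Xz$.

## 4 Two Examples

The first example is the building block of our construction.

**Example 1** *Let $p$ be a mixed strategy, and let $X\in\mathcal U$ satisfy $|X|<(\min_ip_i)^2$. Starting from $p$, set*
$$L(j,x)=p+\frac{x}{p_j}Xe_j .$$

We call this a *step with matrix $X$*. Its values have full support, and its expected movement is $X\pi$, whatever $p$ is. With $X=\operatorname{diag}(p)-pp^\top$ the same formula gives Cross' rule. With $X=0$ behaviour does not change.

The second example is a version of Schlag's (2006) binomial average rule.

**Example 2** *Let $\sigma$ be uniform and let $T$ be a multiple of $n$. After the first draw, play the strategies in cyclic order. At the end, count each payoff $x$ independently as a success with probability $x$, and choose uniformly among the strategies with the most successes.*

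Raising $\pi_i$ weakly raises $F_i$ and weakly lowers every other $F_j$. By symmetry, $\pi_i\ge\pi_j$ therefore implies $F_i\ge F_j$, and so $f(U)\ge0$ for all upper sets. The intermediate steps ignore payoffs and often move to a worse strategy. Nevertheless, Corollary 1 will show that a sequence of monotone local rules reproduces $F$ to any desired accuracy.

## 5 Unbiasedness

**Definition 6** *A rule is* unbiased *if $f=0$ in every tie.*

We first describe how $f$ can depend on the environment. Regard $E$ as the measure on $S\times[0,1]$ whose restriction to $\{i\}\times[0,1]$ is $\mu_i$. A *polynomial of degree at most $d$* is a scalar, vector or matrix valued function
$$P(E)=\sum_{k=0}^d\int p_k\,dE^{\otimes k}$$
with bounded Borel kernels $p_k$. The same formula defines $P$ for finite signed measures. We write $\|P\|=\sup_{E\in\mathcal E}|P(E)|$.

Products of polynomials are polynomials, and $\pi$ has degree one. Under any rule, the law of $h_t$ has a density with respect to $E^{\otimes t}$ which does not depend on $E$, namely the product of the probabilities of the strategies played. Hence the expectation of a bounded function of $h_t$ is a polynomial of degree at most $t$. In particular, $f$ has degree at most $T$.

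Markov's inequality for polynomials says that an ordinary polynomial $q$ of degree at most $d$ satisfies $\max_{[0,1]}|q'|\le2d^2\max_{[0,1]}|q|$ (see Borwein and Erdélyi (1995)). It extends to vector values by taking inner products. Applied along a segment in $\mathcal E$, it gives
$$|P((1-s)E+sE')-P(E)|\le2d^2s\|P\|\qquad(0\le s\le1).\tag{1}$$
The directional derivative $D_VP(E)$ is linear in $V$, and it is a polynomial in $E$ of degree at most $d-1$. Writing $E'-E''=(E'-E)-(E''-E)$, we obtain
$$\|D_VP\|\le4d^2\|P\|\qquad\text{for all }V\in\mathcal E-\mathcal E.\tag{2}$$

**Lemma 1** *A rule which is monotone, or which has $g\ge0$ in all environments, is unbiased.*

**Proof:** Let $E$ be a tie and let $s\in(0,1]$. In the environment $(1-s)E+sE_{e_i}$ we have $S^*=\{i\}$ and $g=sf_i$, so $f_i\ge0$. Letting $s\to0$ gives $f_i(E)\ge0$. This holds for every $i$, and the $f_i(E)$ sum to zero.

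Q.E.D.

**Proposition 1** *A rule with horizon $T$ is unbiased if and only if there is a polynomial $M:\mathcal E\to\mathcal U$ such that*
$$f(E)=M(E)\pi\qquad\text{for all }E.$$
*One can choose $M$ of degree at most $T-1$. Alternatively, one can choose $M$ of degree at most $9nT^4$ with $\|M\|\le26\sqrt n\,T^2$.*

In words, the expected movement has the same form as in BMS, but the coefficients may now depend on the environment. The second choice of $M$ is what will keep the horizon in Proposition 2 polynomial.

**Proof:** *Sufficiency:* In a tie $\pi$ is a multiple of $\mathbf 1$, so $M\pi=0$.

*Necessity:* There are three steps. For $v\in\mathbb R^n$, let $V(v)$ be the signed measure with components $v_i(\delta_1-\delta_0)$, where $\delta_x$ is the unit mass at $x$. Write $D_v$ for $D_{V(v)}$. If $|v|\le1$, then $V(v)$ is a difference of two environments with payoffs in $\{0,1\}$. Hence (2) gives $\|D_vP\|\le4T^2|v|\,\|P\|$ for all $v$ and all $P$ of degree at most $T$.

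*Step 1: $f(E-V(z))=0$ for every environment $E$.*

The components of $E-V(z)$ have mass one and equal means, and they can be negative only at $0$ and $1$. Let $E^*$ be the environment in which every strategy pays $0$ or $1$ with equal probability. For small $t\ge0$, the measure $(1-t)E^*+t(E-V(z))$ is an environment and a tie. The value of $f$ there is a polynomial in $t$ which vanishes on an interval. So it vanishes at $t=1$.

*Step 2: A solution of degree at most $T-1$.*

Define a matrix $M_0(E)$ by
$$M_0(E)v=\sum_{k=0}^{T-1}\frac{(-1)^k}{(k+1)!}\,(D_y^kD_{Jv}f)(E)\Big|_{y=z(E)} .$$
Step 1 and Taylor's formula give $f=M_0\pi$. The $k$-th term has degree at most $k+(T-1-k)=T-1$. Clearly $M_0\mathbf 1=0$. Applying (2) to $\mathbf 1\cdot f$, which vanishes on $\mathcal E$, shows that $\mathbf 1^\top M_0=0$. Since $\|f\|\le2$, bounding each column gives
$$|M_0(E)|\le8\sqrt n\,T^2\exp(4T^2|z|).$$

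*Step 3: A solution with small norm.*

Put $\ell=4nT^4$ and
$$\varphi=\Big(1-\frac{|z|^2}{n}\Big)^{\ell},\qquad\psi=\frac1n\sum_{k=0}^{\ell-1}\Big(1-\frac{|z|^2}{n}\Big)^{k},\qquad M=\varphi M_0+\psi fz^\top .$$
Then $M$ takes values in $\mathcal U$ and has degree at most $2\ell+T-1\le9nT^4$. Because $\varphi+\psi|z|^2=1$, we have $M\pi=f$.

Next, $0\le\varphi\le\exp(-4T^4|z|^2)$ and $4t-4t^2\le1$ for all $t$. Hence $|\varphi M_0|\le8e\sqrt n\,T^2$. Also $\psi\le4T^4$ and $\psi|z|^2\le1$, so that $\psi|z|\le2T^2$ and $|\psi fz^\top|\le4T^2$. Adding the two bounds completes the proof.

Q.E.D.

We shall need two closed convex cones:
$$\mathcal K_1=\{X\in\mathcal U:v^\top Xv\ge0\text{ for all }v\},\qquad\mathcal K_2=\{X\in\mathcal U:X_{ij}\le0\text{ for }i\ne j\}.$$
If $\mathcal K$ is either of them and $\gamma>0$, then
$$X\in\mathcal U,\quad|X|\le\gamma/n\quad\Longrightarrow\quad\gamma J+X\in\mathcal K.\tag{3}$$

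**Remark 1** *For an unbiased local rule $M$ can be taken to be constant. We call it the matrix of the rule. Deterministic environments show that $\sigma_j(L(j,x)-L(j,0))=xMe_j$, so $L$ is affine in payoffs. This is the modified Cross form of BMS, obtained here without their continuity assumption. In their notation, $M_{ij}=-\sigma_i\sigma_jB_{ji}$ for $i\neq j$.*

*Since $g=\pi^\top M\pi$, the rule is absolutely expedient if and only if $M-\gamma J\in\mathcal K_1$ for some $\gamma>0$. This is the quadratic form criterion of Oyarzun (2014). In particular, absolute and uniform expediency coincide when $T=1$.*

**Definition 7** *An unbiased local rule is* strictly cross-negative *if all off-diagonal entries of its matrix $M$ are negative, that is, if $M-\gamma J\in\mathcal K_2$ for some $\gamma>0$.*

This means that a higher payoff from one strategy makes every other strategy less likely. Such rules are monotone, because $f_i=\sum_{j\ne i}(-M_{ij})(\pi_i-\pi_j)$.

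## 6 Stepwise Rules

We can now state the main result.

**Proposition 2** *Let $b$ be an $\eta$-interior learning rule with horizon $T$.*

*(i) It is equivalent to a stepwise absolutely expedient rule if and only if it is uniformly expedient.*

*(ii) It is equivalent to a stepwise strictly cross-negative rule if and only if it is uniformly rank-monotone.*

*In either case, if the uniform property holds with constant $c$, the stepwise rule can be chosen with horizon at most $(T/c\eta)^a$, where $a$ is an absolute constant. It can be chosen continuous in payoffs if $b$ is.*

Some interiority is unavoidable: by compactness, every continuous stepwise rule is $\eta$-interior for some $\eta>0$.

We prepare the proof with three lemmas. The first says that a lottery over rules can be replaced by a single rule. The argument is that of Kuhn (1953).

**Lemma 2** *Let finitely many rules $b^\nu$ have the same initial behaviour and the same horizon, and let at least one of them have full support at all histories. Let the weights $w_\nu>0$ sum to one. Then there is a rule with the same initial behaviour, with full support at all histories, and with $F=\sum_\nu w_\nu F^\nu$. At every history $h$ its expected one-period movement is a weighted average of those of the $b^\nu$. The weights $q_\nu(h)$ do not depend on the environment, and $q_\nu(h)>0$ if $b^\nu$ always has full support.*

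**Proof:** Define $w_\nu(\emptyset)=w_\nu$ and $w_\nu(h,(j,x))=w_\nu(h)b^\nu_j(h)$. Put
$$q_\nu(h)=\frac{w_\nu(h)}{\sum_{\nu'}w_{\nu'}(h)},\qquad b(h)=\sum_\nu q_\nu(h)b^\nu(h).$$
By induction, the density of $h$ under $b$ is $\sum_\nu w_\nu(h)$. This gives the formula for $F$. Moreover,
$$b_j(h)\,b(h,(j,x))=\sum_\nu q_\nu(h)\,b^\nu_j(h)\,b^\nu(h,(j,x)).$$
Integrate with respect to $\mu_j$, sum over $j$, and subtract $b(h)$.

Q.E.D.

The second lemma is proved in the Appendix. Let $\hat E$ be the environment formed by the empirical distributions of $m$ independent payoffs from each strategy.

**Lemma 3** *Let $P$ be a polynomial of degree at most $d$, where $d\geq 1$.*

*(a) For all $E$, $\ \mathbb E|P(\hat E)-P(E)|\le23d^2\|P\|/\sqrt m$.*

*(b) If $m\ge16d^4$, there is a polynomial $Q$ with $\|Q\|\le2\|P\|$ and $\mathbb E\,Q(\hat E)=P(E)$ for all $E$. Its kernels are continuous if those of $P$ are.*

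For the third lemma, suppose that $b$ is $\eta$-interior and has one of the two uniform properties with constant $c$. Let $\mathcal K=\mathcal K_1$ in case (i) and $\mathcal K=\mathcal K_2$ in case (ii). Call a number *moderate* if it is at most $(T/c\eta)^a$ for an absolute constant $a$. Since $T/c\eta\ge n\ge2$, constants and $n$ are moderate, and so are sums and products of two moderate numbers.

By Lemma 1 and Proposition 1 we have $f=M\pi$, where $M$ has degree at most $d=9nT^4$ and norm at most $H=26\sqrt n\,T^2$. Put
$$\gamma=\frac{c\eta^4}{32}\le\frac{c}{2n},\qquad W(E)=|z|^2J-zz^\top .$$
The matrix $M(E)$ need not belong to $\mathcal K$. But $W\pi=0$, so we may add a multiple $YW$ to it without changing $f$.

**Lemma 4** *There is a moderate $R\ge1$ such that for every environment $E$ there are $X\in\mathcal K$ and $Y\in\mathcal U$ with $|X|,|Y|\le R$ and*
$$M(E)+YW(E)=X+\gamma J .$$

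**Proof:** *Step 1: Ties.* Let $E^0$ be a tie, and let $E^s=(1-s)E^0+sE_v$. Then $f(E^s)=sM(E^s)v$ and $g(E^s)=s^2v^\top M(E^s)v$. We let $s\to0$.

In case (i) we obtain $v^\top M(E^0)v\ge(c/n)|Jv|^2$ for $v\in[0,1]^n$. By translation and scaling this holds for all $v$. In case (ii) we take $v=\mathbf 1-e_j$ and the upper set $\{i\}$, where $i\neq j$, and obtain $M_{ij}(E^0)\le-c$. In both cases $M(E^0)-2\gamma J\in\mathcal K$.

*Step 2: Environments with $r\le r_0$, where $r_0=\gamma/(2nd^2H)$.* If $r=0$, put $E^0=E$. Otherwise put $v_i=(\max_j\pi_j-\pi_i)/r$ and $s=r/(1+r)$. Then $E^0=(1-s)E+sE_v$ is a tie. By (1), $|M(E)-M(E^0)|\le\gamma/n$. By Step 1 and (3) we can take $X=M(E)-\gamma J$ and $Y=0$.

*Step 3: Environments with $r>r_0$.* Now $1/|z|$ is moderate. Put $u=f-\gamma z$. It suffices to find $X\in\mathcal K$ of moderate norm with $Xz=u$. Indeed, the matrix $Y=(X+\gamma J-M)/|z|^2$ then has moderate norm and satisfies $Yz=0$, so that $YW=X+\gamma J-M$.

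In case (i) we have $u\cdot z=g-\gamma|z|^2\ge0$, and we take
$$X=\frac{uz^\top-zu^\top+(u\cdot z)J}{|z|^2}.$$

In case (ii), put $\rho=cr_0/(8T^2)$. Consider a non-empty proper set $U$ such that $\pi_i-\pi_j<\rho$ whenever $j\in U$ and $i\notin U$. Mix $E$, with weight $\rho/(1+\rho)$, with the environment which pays one on $U$ and zero elsewhere. In the resulting environment $U$ is an upper set, and the range is at least $r-2\rho$. Applying (1) to $f(U)$, we find that in $E$
$$f(U)\ge c(r-2\rho)-2T^2\rho\ge cr/2\ge\gamma z(U).$$
Thus $u(U)\ge0$.

Now let $y$ be any vector with $y_i\ge y_j$ whenever $\pi_i-\pi_j\ge\rho$. Its non-empty proper level sets $\{i:y_i>t\}$ are of the kind just considered. Since $u(S)=0$, integrating over $t$ gives $y\cdot u\ge0$. By Farkas' lemma,
$$u=\sum_{\pi_i-\pi_j\ge\rho}t_{ij}(e_i-e_j)\qquad\text{with }t_{ij}\ge0 .$$
Here $\rho\sum t_{ij}\le\pi\cdot u\le1$. Therefore the matrix
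$$X=\sum_{\pi_i-\pi_j\ge\rho}\frac{t_{ij}}{\pi_i-\pi_j}(e_i-e_j)(e_i-e_j)^\top$$
lies in $\mathcal K_2$ and satisfies $Xz=u$ and $|X|\le2/\rho^2$.

Q.E.D.

**Proof of Proposition 2:** *Necessity:* Consider a stepwise rule of either kind. By Lemma 1 and Remark 1, its local rule at $h$ has a matrix $X_h\in\mathcal K$, and $X_\emptyset-\gamma'J\in\mathcal K$ for some $\gamma'>0$. Its total expected movement is $f=\sum_t\mathbb E[X_{h_t}\pi]$. In case (i) this gives $g\ge\gamma'|z|^2\ge\gamma'r^2/2$.

In case (ii), let $U$ be an upper set and put $\bar\pi=\min_{i\in U}\pi_i$. For $X\in\mathcal K_2$,
$$(X\pi)(U)=\sum_j(\pi_j-\bar\pi)\sum_{i\in U}X_{ij}\ge0,$$
because the inner sum is non-positive for $j\notin U$ and equals $-\sum_{i\notin U}X_{ij}\ge0$ for $j\in U$. Hence
$$f(U)\ge\gamma'z(U)=\frac{\gamma'}n\sum_{i\in U,\,j\notin U}(\pi_i-\pi_j)\ge\frac{\gamma'r}{n}.$$

*Sufficiency:* We construct three rules. Each consists of steps as in Example 1 with matrices in $\mathcal K$. The first produces almost the required movement, the second removes the error exactly, and the third makes every step strict. We then mix them with weights $w,\theta,\theta$, where $\theta=\eta/16$ and $w=1-2\theta\ge15/16$.

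The first two rules begin with a *sampling phase* with parameters $(m,\tau)$, which consists of $\tau$ steps with matrix zero. The phase succeeds if every strategy is played at least $m$ times. The probability $\beta$ of success does not depend on $E$. If $\tau\ge2m/\eta$, Chebyshev's inequality gives $1-\beta\le4n/(\tau\eta)$. Conditional on success, the first $m$ payoffs of each strategy form a sample as in Lemma 3.

*Step 1: The first rule.* Put
$$\varepsilon=\frac{\gamma\eta^2}{216nR},\qquad K=\Big\lceil\frac{8192nR^3}{\gamma\eta^4}\Big\rceil .$$
Run a sampling phase. If it fails, put $\hat X=\hat Y=0$. If it succeeds, let $(\hat X,\hat Y)$ minimise
$$|M(\hat E)+YW(\hat E)-\gamma J-X|^2+(\varepsilon/R)^2(|X|^2+|Y|^2)$$
over $X\in\mathcal K$ and $Y\in\mathcal U$ with $|X|,|Y|\le R$. The objective is strictly convex, so the minimiser is unique and depends continuously on $M(\hat E)$ and $W(\hat E)$. By Lemma 4, applied to $\hat E$, the minimum is at most $2\varepsilon^2$.

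Consider the residual in the true environment,
$$Z=M(E)+\hat YW(E)-\gamma J-\hat X\in\mathcal U .$$
Since $W$ has degree two and $\|W\|\le n^2$, Lemma 3(a) gives
$$\mathbb E|Z|\le2\varepsilon+\frac{23(d^2H+4Rn^2)}{\sqrt m}+(1-\beta)(H+1).$$
We choose moderate $m$ and $\tau$ such that $\mathbb E|Z|\le3\varepsilon$ in all environments.

After the sampling phase the rule takes $K$ steps, through mixed strategies $p^0=\sigma,p^1,\dots,p^K$. The step from $p^k$ has matrix
$$\frac{\chi(p^k)}{wK}\hat X,\qquad\text{where }\chi(p)=\min\Big\{1,\max\Big\{0,\frac4\eta\min_ip_i-1\Big\}\Big\}.$$
This matrix is zero unless $\min_ip_i^k>\eta/4$, and its norm is at most $2R/K<\eta^2/16$. So the step is well defined, and $|p^{k+1}-p^k|\le8R/(K\eta)$. With $\bar\chi=K^{-1}\sum_{k<K}\chi(p^k)$, the expected movement of the first rule is
$$f^1=\frac1w\,\mathbb E[\bar\chi\hat X]\,\pi .$$

*Step 2: The error is small.* Define
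$$C(E)=M(E)+\mathbb E[\hat Y]\,W(E)-\gamma J-\mathbb E[\bar\chi\hat X].$$
This is a $\mathcal U$-valued polynomial of degree at most $d'=d+\tau+K+2$, and
$$f=wf^1+(C+\gamma J)\pi .\tag{4}$$
We claim that $\|C\|\le\gamma/(4n)$. Conditional on the sampling phase,
$$\xi^k=p^k-\sigma-\frac1{wK}\sum_{l<k}\chi(p^l)\hat X\pi$$
is a martingale with $\mathbb E|\xi^K|^2\le64R^2/(K\eta^2)$. By Doob's inequality, $\max_k|\xi^k|>\eta/4$ has probability at most $1024R^2/(K\eta^4)$. The event $|Z|>\eta^2/8$ has probability at most $24\varepsilon/\eta^2$.

Suppose that neither event occurs. Then $|Zz|\le\eta/16$. Since $\hat X\pi=f-\gamma z-Zz$, every coordinate of $\hat X\pi/w-f$ is in absolute value at most
$$\frac{2\theta+\gamma+\eta/16}{w}\le\frac{7\eta}{30}<\frac\eta4 .$$
Every coordinate of $\sigma+(k/K)f$ is at least $\eta$, because this vector lies between $\sigma$ and $F(E)$. Hence, if $\chi(p^l)=1$ for all $l<k$, then $\min_ip^k_i\ge\eta/2$ and $\chi(p^k)=1$. By induction, $\bar\chi=1$.

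Since $C=\mathbb EZ+\mathbb E[(1-\bar\chi)\hat X]$, we conclude that
$$\|C\|\le3\varepsilon+\frac{24R\varepsilon}{\eta^2}+\frac{1024R^3}{K\eta^4}\le\frac{\gamma}{4n}.$$

*Step 3: The second rule.* Let $m'=16(d')^4$. By Lemma 3(b), $C$ has an unbiased estimator $Q(\hat E)$ based on $m'$ payoffs per strategy, with $\|Q\|\le\gamma/(2n)$. After orthogonal projection we may assume that $Q$ takes values in $\mathcal U$.

Run a sampling phase $(m',\tau')$, with $\tau'$ moderate and with success probability $\beta'\ge1/2$. If it fails, do not move. If it succeeds, take one step with matrix
$$\frac{1}{\theta\beta'}\Big(\frac\gamma2J+Q(\hat E)\Big).$$
This matrix belongs to $\mathcal K$ by (3). Its norm is less than $32\gamma\sqrt n/\eta\le\eta^2$, so the step is well defined. The expected movement is
$$f^2=\frac1\theta\Big(\frac\gamma2J+C\Big)\pi .$$

*Step 4: The third rule and the mixture.* Extend the first two rules by steps with matrix zero to a common moderate horizon $N$. The third rule takes $N$ steps with matrix $\gamma J/(2\theta N)$. As long as all probabilities are at least $\eta/2$, such a step is well defined and changes each probability by at most $\gamma/(\theta\eta N)<\eta/(2N)$. So they stay above $\eta/2$ throughout. The expected movement is $f^3=\gamma J\pi/(2\theta)$.

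Now apply Lemma 2. By (4), the resulting rule has expected movement $wf^1+\theta f^2+\theta f^3=f$, so it is equivalent to $b$. It has full support at every history. At every history its expected one-period movement is $X_h\pi$, where $X_h$ is the sum of an element of $\mathcal K$ and a positive multiple of $J$. Thus it is stepwise absolutely expedient in case (i), and stepwise strictly cross-negative in case (ii).

Finally, suppose that $b$ is continuous. Then $f$ and $M$ have continuous kernels, so $\hat X$, $\hat Y$ and the first rule are continuous in payoffs. Hence $C$ and $Q$ have continuous kernels. All three rules are therefore continuous, and so is their mixture.

Q.E.D.

If a small error is allowed, neither uniformity nor interiority is needed.

**Corollary 1** *Let $b$ be any rule with horizon $T$ which satisfies Assumption 1. Then $g\ge0$ in all environments if and only if, for every $\epsilon\in(0,1)$, there is a stepwise absolutely expedient rule with the same $\sigma$ whose final choice probabilities differ from those of $b$ by at most $\epsilon$ in all environments. Its horizon can be chosen polynomial in $T$, $1/\epsilon$ and $1/\min_i\sigma_i$. The same holds with "$f(U)\ge0$ for all upper sets" in place of "$g\ge0$" and "strictly cross-negative" in place of "absolutely expedient".*

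**Proof:** The weak inequalities are preserved under limits. Conversely, put $\kappa=(\min_i\sigma_i)^2/(2n)$. Use Lemma 2 to mix $b$ with the rule which takes one step with matrix $\kappa J$ and then stays put, giving the latter weight $\epsilon$. The mixture is $(\epsilon\min_i\sigma_i/2)$-interior and has the relevant uniform property with $c=\epsilon\kappa/n$. Apply Proposition 2.

Q.E.D.

## 7 Limits of the Characterisation

Let $P$ be an $\mathbb R^n$-valued polynomial of degree at most $T$ whose coordinates sum to zero, and let $p_k$ be its kernels. For small $\lambda>0$, the function $\lambda P$ is the expected movement of an interior rule with horizon $T$. The rule plays $\sigma$ for $T$ periods and then moves to
$$\sigma+\lambda\sum_{k=0}^T\frac{Jp_k((j_1,x_1),\dots,(j_k,x_k))}{\sigma_{j_1}\cdots\sigma_{j_k}} .$$
We can therefore specify examples by giving $f$. The first shows that the horizon in Proposition 2 has to depend on $c$.

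**Example 3** *Let $n=2$, $T=3$, $\sigma=(\frac12,\frac12)$ and $\alpha\in[0,1]$. Fix $\lambda\in(0,1]$, independently of $\alpha$, so small that the rule with*
$$f_1=-f_2=\lambda(\pi_1-\pi_2)\big(\alpha+(\pi_1-\pi_2)^2\big)$$
*is well defined and $\frac14$-interior.*

Here $g=\lambda r^2(\alpha+r^2)$. For $\alpha=0$ the rule is absolutely expedient but not uniformly so. Hence it has no stepwise absolutely expedient equivalent.

For $\alpha>0$ both uniform properties hold with $c=\lambda\alpha$. We claim that every stepwise absolutely expedient equivalent has horizon $N\ge1+1/\alpha$. Its local matrices are positive multiples of $J$. Consider payoffs in $\{0,1\}$ with $\pi=(p,1-p)$. The probability of a history of length $t$ is a non-negative multiple of $p^k(1-p)^{t-k}$ for some $k$. Therefore $\alpha+(2p-1)^2$ is a non-negative combination of such terms with $t\le N-1$. In particular, $N\ge3$.

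Let $q$ be the even number among $N-1$ and $N$. Multiplying by powers of $p+(1-p)$, we obtain a non-negative combination of the linearly independent polynomials $\binom qkp^k(1-p)^{q-k}$. The coefficients of $\alpha+(2p-1)^2$ in this basis are
$$\alpha+1-\frac{4k(q-k)}{q(q-1)} .$$
Taking $k=q/2$ gives $\alpha\ge1/(q-1)$, which proves the claim.

BMS show that every monotone local rule is absolutely expedient. The next example shows that this fails with two observations. This is why part (ii) of Proposition 2 refers to all upper sets.

**Example 4** *Let $n=3$, $T=2$, and*
$$f=\lambda\Big((\pi_1-\pi_2)(1-\pi_1),\ (\pi_2-\pi_1)(1-\pi_2),\ (\pi_1-\pi_2)^2\Big)+\frac\lambda8z .$$

The coordinates sum to zero. If $i$ is a best strategy and $r>0$, then the $i$-th entry in the bracket is non-negative and $z_i>0$. So the rule is monotone. But at $\pi=(1,\frac12,0)$ we have $g=-\lambda/8+\lambda/16<0$.

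## 8 Undominated Local Rules

Proposition 2 reduces learning with a finite horizon to local rules. We now ask which local rules gain most in a single period. Fix $\sigma$. One local rule *dominates* another if its expected gain is at least as large in every environment, and larger in some.

**Proposition 3** *An absolutely expedient local rule $L$ is undominated if and only if*

*(a) $L(i,1)=e_i$ for all $i$, and*

*(b) $L_i(i,0)>0$ for at most one $i$.*

*Every such rule is monotone, and every other absolutely expedient local rule is dominated by one of them.*

In words, a strategy which earns the highest possible payoff is repeated for sure. A strategy which earns the lowest possible payoff is abandoned for sure, with at most one exception.

**Proof:** For an unbiased local rule and $x\in\{0,1\}$, put $P^x_{ij}=\sigma_jL_i(j,x)$. These matrices are non-negative, and their row sums and column sums are given by $\sigma$. Conversely, any two such matrices define an unbiased rule by affine interpolation. By Remark 1, $M=P^1-P^0$, and so
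$$g=\frac12\sum_{i,j}(P^0_{ij}-P^1_{ij})(\pi_i-\pi_j)^2 .$$

*Necessity:* If (a) fails, replacing $P^1$ by $\operatorname{diag}(\sigma)$ gives a dominating rule. If (b) fails, choose $i\ne j$ with $t=\min\{P^0_{ii},P^0_{jj}\}>0$. Subtract $t$ from these two entries and add it to $P^0_{ij}$ and $P^0_{ji}$. This raises $g$ by $t(\pi_i-\pi_j)^2$ and reduces the number of positive diagonal entries. After finitely many such changes we reach a dominating rule which satisfies (a) and (b).

*Sufficiency:* Let $L$ satisfy (a) and (b), and let $L'$ have $g'\ge g$ everywhere. Then $L'$ is unbiased by Lemma 1. So $g'-g$ is a quadratic form which is non-negative on $[0,1]^n$ and unchanged by adding constants to $\pi$. It is therefore positive semi-definite, and it vanishes at $\mathbf 1$. For at least $n-1$ strategies $i$ we have $g=\sigma_i\ge g'$ at $\pi=e_i$, so it also vanishes at these unit vectors. The zeros of a positive semi-definite form are a subspace. Hence $g'=g$.

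*Monotonicity:* Under (a) we have $f(S^*)=\sum_{i\in S^*,\,j\notin S^*}P^0_{ij}(\pi_i-\pi_j)\ge0$. If this were zero with $S^*\ne S$, all these $P^0_{ij}$ would vanish. Then $g=0$ in the environment which pays one on $S^*$ and zero elsewhere, contrary to absolute expediency.

Q.E.D.

For $n=2$, conditions (a) and (b) determine a single rule, and we recover the dominance result of BMS (2004). For $n\ge3$, BMS construct absolutely expedient rules which are not monotone because they treat some strategies as similar. Proposition 3 shows that all such rules are dominated.

## 9 Related Literature

We first review work on learning, and then the sources of the mathematical ideas.

Absolute expediency was introduced by Lakshmivarahan and Thathachar (1973). The closest predecessors of this paper are BMS and Oyarzun (2014), who treat improvement over one period. The route through unbiasedness is due to BMS, and Lemma 1 adapts their argument. Oyarzun and Sarin (2013) study one-period improvement with respect to risk. Oyarzun and Ruf (2014) give conditions under which repeated one-period improvements lead to optimal choices in the long run. Our question runs in the opposite direction: we start from an improvement over many periods and decompose it into one-period improvements.

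Schlag (1998, 1999) studies improving rules for an individual who sees his own payoff and the payoffs of one or two others. Schlag (2006) studies the choice of a strategy after a given number of trials under the minimax regret criterion. These papers single out particular rules in their settings. We are not aware of an earlier representation of general finite horizon rules by one-period expedient ones. Dynamics of the form $M\pi$ with positive definite $M$ are studied by Hopkins (1999), among others.

The first part of Proposition 1 is an analogue of Hoeffding's (1977) description of unbiased estimators of zero under moment constraints. Case (i) of Lemma 4 is related to the result of Bárta, Chill and Fašangová (2012) that a differential equation with a strict Lyapunov function is a gradient system away from its rest points. Here the behaviour near ties must also be controlled. The use of Farkas' lemma in case (ii) is the flow argument of Gale (1957).

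Producing a prescribed function of unknown probabilities exactly from samples is the subject of Keane and O'Brien (1994). With bounded samples it is tied to the positivity theorems of Bernstein and Pólya (see Powers and Reznick (2001)), and the quadratic in Example 3 is a standard example from that theory. Lemma 3(b) inverts an operator which is close to the identity, a technique used for instance by Fang and Fawzi (2021). In Proposition 3, the removal of mass from the diagonal goes back to Peskun (1973). Neal and Rosenthal (2025) give a related criterion for a reversible Markov chain to be undominated.

## 10 Conclusion

A decision maker who needs to improve only after $T$ periods has far more rules at his disposal than one who must improve after every history. We have shown that, for interior and uniformly expedient rules, this freedom adds nothing to the final behaviour he can achieve, and that it saves at most a polynomial amount of time. The exponent in our bound is large, and we have not tried to reduce it. The exact cost in time of stepwise improvement remains an open question.

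## 11 Appendix: Proof of Lemma 3

Define the operator $\mathcal B$ by $\mathcal BP(E)=\mathbb E\,P(\hat E)$. We first show that every polynomial of degree at most $d$ satisfies
$$\|\mathcal BP-P\|\le\frac{8d^4}{m}\|P\| .\tag{5}$$
Arrange the sample into independent payoff vectors $x^1,\dots,x^m\in[0,1]^n$, and consider the environments
$$G_k=\frac1m\sum_{l\le k}E_{x^l}+\Big(1-\frac km\Big)E .$$
Then $G_0=E$, $G_m=\hat E$, and $G_k-G_{k-1}=V_k/m$, where $V_k=E_{x^k}-E$. By Taylor's formula and two applications of (2),
$$\Big|P(G_k)-P(G_{k-1})-\frac1mD_{V_k}P(G_{k-1})\Big|\le\frac{(4d^2)^2}{2m^2}\|P\| .$$
The derivative is the integral with respect to $V_k$ of a bounded function determined by $G_{k-1}$. Its conditional expectation given $x^1,\dots,x^{k-1}$ is therefore zero. Taking expectations and summing over $k$ proves (5).

*Part (a).* Fix $E$, and apply (5) to the polynomial $G\mapsto|P(G)-P(E)|^2$. It has degree at most $2d$ and norm at most $4\|P\|^2$, and it vanishes at $E$. Hence $\mathbb E|P(\hat E)-P(E)|^2\le512d^4\|P\|^2/m$. Taking square roots gives (a).

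*Part (b).* Every polynomial of degree at most $d$ is a finite sum of terms
$$\int p\,d\mu_1^{\otimes k_1}\cdots d\mu_n^{\otimes k_n},\qquad k_1+\dots+k_n\le d .$$
At $\hat E$, such a term is an average over all assignments of observations to the arguments of $p$. Since $m\ge d$, some assignments use no observation twice. In expectation these contribute a positive multiple of the term itself. The other assignments contribute polynomials of lower degree, whose kernels are obtained from $p$ by identifying arguments.

By induction on the degree, there is thus a polynomial $Q$ of degree at most $d$ with $\mathcal BQ=P$, and its kernels are continuous if those of $P$ are. Since $m\ge16d^4$, inequality (5) gives $\|Q\|\le\|P\|+\frac12\|Q\|$. Hence $\|Q\|\le2\|P\|$.

Q.E.D.

## References

[1] Bárta, Tomáš, Ralph Chill and Eva Fašangová, Every Ordinary Differential Equation with a Strict Lyapunov Function Is a Gradient System, *Monatshefte für Mathematik* 166 (2012), 57-72.

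[2] Börgers, Tilman, Antonio J. Morales and Rajiv Sarin, Expedient and Monotone Learning Rules, working paper, July 2001; revised version in *Econometrica* 72 (2004), 383-405.

[3] Borwein, Peter, and Tamás Erdélyi, *Polynomials and Polynomial Inequalities*, New York: Springer, 1995.

[4] Cross, John, A Stochastic Learning Model of Economic Behavior, *Quarterly Journal of Economics* 87 (1973), 239-266.

[5] Fang, Kun, and Hamza Fawzi, The Sum-of-Squares Hierarchy on the Sphere and Applications in Quantum Information Theory, *Mathematical Programming* 190 (2021), 331-360.

[6] Gale, David, A Theorem on Flows in Networks, *Pacific Journal of Mathematics* 7 (1957), 1073-1082.

[7] Hoeffding, Wassily, Some Incomplete and Boundedly Complete Families of Distributions, *Annals of Statistics* 5 (1977), 278-291.

[8] Hopkins, Ed, A Note on Best Response Dynamics, *Games and Economic Behavior* 29 (1999), 138-150.

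[9] Keane, Michael, and George O'Brien, A Bernoulli Factory, *ACM Transactions on Modeling and Computer Simulation* 4 (1994), 213-219.

[10] Kuhn, Harold, Extensive Games and the Problem of Information, in *Contributions to the Theory of Games II*, Princeton: Princeton University Press, 1953, 193-216.

[11] Lakshmivarahan, S., and Mandayam Thathachar, Absolutely Expedient Learning Algorithms for Stochastic Automata, *IEEE Transactions on Systems, Man and Cybernetics* 3 (1973), 281-286.

[12] Neal, Radford, and Jeffrey Rosenthal, Efficiency of Reversible MCMC Methods: Elementary Derivations and Applications to Composite Methods, *Journal of Applied Probability* 62 (2025).

[13] Oyarzun, Carlos, A Note on Absolutely Expedient Learning Rules, *Journal of Economic Theory* 153 (2014), 213-223.

[14] Oyarzun, Carlos, and Johannes Ruf, Convergence in Models with Bounded Expected Relative Hazard Rates, *Journal of Economic Theory* 154 (2014), 229-244.

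[15] Oyarzun, Carlos, and Rajiv Sarin, Learning and Risk Aversion, *Journal of Economic Theory* 148 (2013), 196-225.

[16] Peskun, Peter, Optimum Monte-Carlo Sampling Using Markov Chains, *Biometrika* 60 (1973), 607-612.

[17] Powers, Victoria, and Bruce Reznick, A New Bound for Pólya's Theorem with Applications to Polynomials Positive on Polyhedra, *Journal of Pure and Applied Algebra* 164 (2001), 221-229.

[18] Schlag, Karl, Why Imitate, and If So, How? A Boundedly Rational Approach to Multi-Armed Bandits, *Journal of Economic Theory* 78 (1998), 130-156.

[19] Schlag, Karl, Which One Should I Imitate?, *Journal of Mathematical Economics* 31 (1999), 493-522.

[20] Schlag, Karl, Eleven: Tests Needed for a Recommendation, working paper, European University Institute, Florence, 2006.
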